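# Noise-Stable Universality of the Huber Loss for Cooperative Localization in WSNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether measurement noise removes the degeneracies of range-based cooperative localization under the Huber loss, when all links share one threshold. We show that it need not. A link in the linear regime of the loss exerts a force that does not depend on its range, and three such links can enforce an exact collinearity. From this we construct, in every dimension $n\ge2$, networks with three anchors that simulate arithmetic circuits. Every nonempty compact real algebraic set defined over $\mathbb Q$ is homeomorphic to the set of global minimizers of such a network. It remains so when all ranges, the anchors and the threshold are perturbed by up to a constant independent of the set. Three further results hold with the same tolerance. For each integer $q\ge2$, there is a network with $O(\log q)$ links on which the primal-dual algorithm of Zhang, Shen, Wang and Varshney approaches the unique global minimizer at the exact rate $t^{-1/(2q-2)}$, from almost every nearby start. On another network it converges to a saddle point from an open set of starts. Finally, deciding whether the Huber estimate is unique is co-NP-hard. The networks are purpose-built, and we do not claim that typical deployments behave in this way.**

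***Index Terms*—Huber loss, wireless sensor network localization, universality, convergence rate, non-convex optimization**

## I. Introduction

Sensors in a wireless sensor network (WSN) are often located from noisy ranges to their neighbors. Consider $N$ sensors with unknown positions $\mathbf p=(\mathbf p_1,\dots,\mathbf p_N)\in\mathbb R^{nN}$, some anchors with known positions $\mathbf a$, and a set $\mathcal E$ of $M$ links. A link $e=(i,j)$ has length $\ell_e=\|\mathbf p_i-\mathbf p_j\|$, with anchors held fixed, and a measured range $d_e\ge0$. To limit the effect of outliers, one solves

$$\min_{\mathbf p}\ \mathcal J(\mathbf p)=\sum_{e\in\mathcal E}j_\varepsilon(\ell_e-d_e),\qquad j_\varepsilon(r)=\begin{cases}r^2/2,&|r|\le\varepsilon,\\ \varepsilon|r|-\varepsilon^2/2,&|r|>\varepsilon.\end{cases}\tag{1}$$

We call $\theta=(\mathbf a,\mathbf d,\varepsilon)$ the *data*. A link is *saturated* if $|\ell_e-d_e|\ge\varepsilon$.

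Zhang, Shen, Wang and Varshney [1] derived a distributed algorithm for (1) from the conjugate of $j_\varepsilon$. It extends the least squares method of [2]. They used the Kurdyka-Łojasiewicz (KŁ) property to obtain convergence to a critical point, and left the rate open. The rate, and the type of the limit, depend on how degenerate $\mathcal J$ is there.

With exact ranges, distance problems can be very degenerate. Mnëv's universality theorem for point configurations [3] has counterparts for linkages [4] and for stressed graphs [5]. Frameworks can be rigid only at high order, so that their energy grows slowly [6]. Unique realizability is hard to decide [7].

Such examples use special lengths or positions, and one expects noise to destroy them. By Sard's theorem, for almost all ranges the exact realizations form a smooth manifold or the empty set. Uniqueness of a generic realization can be tested in randomized polynomial time [8]. For least squares, de Leeuw reported that majorization converges linearly in almost all cases [9], and proved it under a nondegeneracy condition [10].

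We therefore ask: *which degeneracies of the Huber objective (1) survive arbitrary small errors in all of the data?* We have not found this question in the literature. Table I compares our answer with the closest results.

**TABLE I. Comparison with earlier results**

| Work | Object | Data | Conclusion |
|---|---|---|---|
| [1] | Huber loss | arbitrary | convergence, no rate |
| [9], [10] | least squares | nondegenerate minimum | linear rate |
| [4] | linkages | special lengths | universality |
| [6] | bar energies | exact lengths | higher-order growth |
| This paper | Huber loss, constructed networks | a ball of fixed radius | universality, exact sublinear rates, attracting saddle |

Our contributions, valid in every dimension $n\ge2$, are the following.

- We construct networks on which $\mathcal J$ is locally comparable to a prescribed sum of squares of polynomials, plus a nondegenerate quadratic. This holds on a ball of data whose radius does not depend on the polynomials (Theorem 1).
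- We show that the algorithm of [1] can converge at any of the rates $t^{-1/(2q-2)}$, $q\ge2$, throughout such a ball (Theorem 2). For fixed $n$, its worst rate exponent is $2^{-\Theta(M)}$, with or without small perturbations of the data. We also exhibit an attracting saddle (Theorem 3).
- We deduce noise-stable universality of the set of minimizers, and noise-stable hardness of deciding uniqueness (Corollaries 1 and 2).

Arithmetic by incidences goes back to von Staudt and underlies [3] and [5]. That two cables and a strut hold three points in line is classical in tensegrity theory [11]. What is new is that a common Huber threshold supplies exactly the required forces, without any exact measurement.

*Notation:* The letters $c$ and $C$ denote positive constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. Points of the projective plane are written $[\xi_1:\xi_2:\xi_3]$.

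*Organization:* Section II rewrites the loss on two small subgraphs. Section III builds the networks, and Section IV analyzes the algorithm on them. Section V gives the corollaries, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Reformulation

We use the following form of the conjugacy in [1, Lemma 1]:

$$j_\varepsilon(r)\ge\pm\varepsilon r-\varepsilon^2/2,\quad\text{with equality iff }\pm r\ge\varepsilon.\tag{2}$$

A *triple* consists of three mutually linked sensors $A,B,C$, with $B$ designated as the middle. The links $AB$ and $BC$ are *short*, and $AC$ is *long*. The *excess* of the triple is $\Xi=\ell_{AB}+\ell_{BC}-\ell_{AC}\ge0$.

**Lemma 1 (Triples):** The three links of a triple cost at least $c_0+\varepsilon\Xi$, where $c_0$ depends only on the data. Equality holds iff

$$\ell_{AB}\ge d_{AB}+\varepsilon,\qquad\ell_{BC}\ge d_{BC}+\varepsilon,\qquad\ell_{AC}\le d_{AC}-\varepsilon.\tag{3}$$

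Thus the cost equals $c_0$ only if $B$ lies strictly between $A$ and $C$. Near such a configuration, $\Xi$ is comparable to the squared distance from any one of the three points to the line through the other two.

*Proof:* Add (2) with signs $+,+,-$. For the last claim, let $\phi$ be the turning angle at $B$. Then $(\ell_{AB}+\ell_{BC})^2-\ell_{AC}^2=2\ell_{AB}\ell_{BC}(1-\cos\phi)$, and each of the three distances is comparable to $\sin\phi$. ∎

So under (3) a triple imposes collinearity and nothing else, and its ranges affect only an additive constant. To fix positions we use *pins*, which are sensors linked to anchors. In the next lemma only the links to anchors are counted.

**Lemma 2 (Pins):** In each case below, the cost has a unique global minimizer, where its Hessian is positive definite.

1) *Side pin.* The sensor is linked to $\mathbf a_i,\mathbf a_j$ with ranges $d,d'$, and $r=(\|\mathbf a_i-\mathbf a_j\|-d-d')/2\in(0,\varepsilon)$. The minimizer is the point of the segment $\mathbf a_i\mathbf a_j$ at distance $d+r$ from $\mathbf a_i$.

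2) *Fermat pin.* The sensor is linked to $\mathbf a_1,\mathbf a_2,\mathbf a_3$, whose Fermat point $F$ is interior to their triangle, and $d_i<\|F-\mathbf a_i\|-\varepsilon$ for each $i$. The minimizer is $F$.

*Proof:* 1) The two residuals satisfy $r_1+r_2\ge2r$, with equality only on the segment. Convexity gives $j_\varepsilon(r_1)+j_\varepsilon(r_2)\ge2j_\varepsilon(r)+r(r_1+r_2-2r)$, with equality only if $r_1=r_2=r$. The Hessian eigenvalues are $2$ along the segment and $r/(d+r)+r/(d'+r)$ across it.

2) By (2), the cost is at least a constant plus $\varepsilon\sum_i\|\mathbf p-\mathbf a_i\|$, with equality near $F$. This sum is uniquely minimized at $F$. Its Hessian is positive definite there, since the three directions are not all parallel. ∎

## III. A Network That Simulates a Circuit

We will choose a small rational constant $\rho$ below. A *circuit* of size $L$ is a list of polynomials $w_1,\dots,w_L$ in $x\in\mathbb R^k$, called *gates*. The first $k$ gates are the inputs $x_1,\dots,x_k$. Each later gate is the constant $\rho$, or the sum, difference or product of two earlier gates, which may be equal. Some gates are designated as outputs $f=(f_1,\dots,f_r)$. Put

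$$\mathcal Z=\{x:f(x)=0\},\qquad\mathcal D=\{x:|w_i(x)|\le\rho\text{ for all }i\}.$$

### A. Fixed nodes

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be coplanar unit vectors at mutual angles $120^\circ$. The nominal anchors are $\mathbf a_i^\circ=\mathbf e_i/\sqrt i$. For $\mathbf a$ near $\mathbf a^\circ$, the Fermat point $F$ varies continuously and has positive barycentric coordinates $\beta_i$. The projective map

$$\Pi[\xi_1:\xi_2:\xi_3]=\frac{\sum_i\xi_i\beta_i\mathbf a_i}{\sum_i\xi_i\beta_i}$$

sends the frame $[1:0:0]$, $[0:1:0]$, $[0:0:1]$, $[1:1:1]$ to $\mathbf a_1,\mathbf a_2,\mathbf a_3,F$. At $\mathbf a^\circ$ we have $\beta\propto(1,\sqrt2,\sqrt3)$, so no rational point is sent to infinity. We name points of the anchors' plane by their preimages under $\Pi$. The middle of a triple is always chosen according to the order of its nominal positions.

We define a *fixed node* at each rational point recursively. A node is *fresh* if it is built from an entirely new copy of its subnetwork.

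- At $[1:1:1]$, use a Fermat pin.
- At $\mathbf a_i$, take each of the two sides through $\mathbf a_i$ and place two fresh side pins on it, nominally at its trisection points. Add a new sensor that forms a triple with each pair.
- Every other rational point is reached from the frame by finitely many steps, each intersecting two distinct lines $AB$ and $CD$ through points already reached (the Möbius net). We may assume that each step gives a new point. Fix one such sequence of steps. For a step, take fresh nodes at $A,B,C,D$, and add a new sensor that forms one triple with $A,B$ and one with $C,D$.

### B. Moving nodes and gates

Consider four parametrized lines, called *rails*:

$$X(w)=[w:0:1],\quad Y_1(w)=[1:1-w:1],\quad Y_2(w)=[1+w:1:1],\quad Y_3(w)=[1+w:1:0].$$

Let $Q_1=[1:1:0]$, $Q_2=[-1:-1:1]$ and $R_\pm=[0:\pm1:1]$. Write $w\oplus w'=w-w'+ww'$. The displayed coordinate vectors satisfy

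$$\begin{aligned}Y_1(w)&=X(w)+(1-w)Q_1,& X(w\oplus w')&=Y_1(w)-(1-w)Y_3(w'),\\ Y_2(w)&=X(w)+Q_1,& X(w-w')&=Y_2(w)-Y_3(w'),\\ Y_3(w)&=X(w)-Q_2.\end{aligned}\tag{4}$$

Each identity says that three points are collinear. At $w=w'=0$, these three points are distinct and finite. They lie on the line $\xi_1=\xi_2$, which is not a rail.

These are open conditions. Choose a rational $\rho\in(0,1/16]$ so small that, for $\mathbf a$ near $\mathbf a^\circ$, the rails are finite on $[-9\rho,9\rho]$ and the conditions persist for $|w|,|w'|\le4\rho$. By continuity, the order of the three points in each identity is then constant.

We rewrite the circuit in terms of $-$ and $\oplus$, using

$$ww'=(w\oplus w')-(w-w'),\qquad w+w'=w-\big((w'-w')-w'\big).$$

This at most triples its size, and all new gates are bounded by $3\rho$ on $\mathcal D$. Let $\mathcal O\supset\mathcal D$ be the open set where all gates of the rewritten circuit lie in $(-4\rho,4\rho)$.

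A *moving node* on a rail is a new sensor that is the middle of a triple, whose ends are fresh fixed nodes at the parameters $\pm4\rho$. Each gate is represented by one node, as follows.

- An input is a moving node on $X$. The constant is a fresh fixed node at $X(\rho)$.
- For a gate $w\oplus w'$, add fresh nodes at $Q_1,Q_2$ and moving nodes on $Y_1,Y_3,X$. Add the three triples $\{X(w),Q_1,Y_1(w)\}$, $\{X(w'),Q_2,Y_3(w')\}$ and $\{Y_1(w),Y_3(w'),X(w\oplus w')\}$. The new node on $X$ represents the gate.
- For a gate $w-w'$, do the same with $Y_2$ in place of $Y_1$.
- For each output, add a *test triple* formed by its node and fresh nodes at $R_\pm$, ordered as $X(0),R_+,R_-$ are. Note that $X(w)$ is collinear with $R_\pm$ iff $w=0$.

By construction no two triples share a link. Only finitely many rational points are used, and they do not depend on the circuit. Hence the network has $O(L)$ sensors and links.

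For $x\in\mathcal O$, let $P(x)$ be the intended configuration. Pins are at the minimizers of Lemma 2, fixed nodes are at their points, and moving nodes are at the parameters given by their gates. The map $P$ is analytic and injective.

### C. Ranges

For nominal anchors and pins, and $x\in\mathcal D$, all link lengths at $P(x)$ lie in an interval $[\lambda,\Lambda]$ with $\lambda>0$. This interval can be chosen independently of the circuit, because each length is one of finitely many positive continuous functions of at most two parameters in $[-3\rho,3\rho]$.

The nominal data $\theta^\circ$ consist of $\mathbf a^\circ$, the threshold $\varepsilon^\circ=\lambda/4$, and these ranges:

- $\lambda/2$ on short links and on the anchor links of Fermat pins;
- $\Lambda+\lambda/2$ on long links;
- the nominal length minus $\varepsilon^\circ/2$ on the anchor links of side pins.

The position of a node in $P(x)$ depends only on $\mathbf a$ and on its own parameter or, for a side pin, its own two ranges. So there is an $\eta>0$, independent of the circuit, with the following property. For all data in

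$$\mathcal B=\{\theta:\|\theta-\theta^\circ\|_\infty\le\eta\},$$

Lemma 2 applies to every pin, all orders are unchanged, and (3) holds strictly for every triple at $P(x)$, $x\in\mathcal D$.

**Theorem 1 (Noise-stable universality):** Let $n\ge2$, and take a circuit of size $L$ with $\mathcal Z\cap\mathcal D\ne\emptyset$. The network above has three anchors and $O(L)$ sensors and links. For every $\theta\in\mathcal B$:

1) $P(\mathcal Z\cap\mathcal D)\subseteq\arg\min\mathcal J\subseteq P(\mathcal Z\cap\mathcal O)$.

2) For each $x^\circ\in\mathcal Z\cap\mathcal D$, the function $\mathcal J$ is analytic near $P(x^\circ)$. There are analytic coordinates $(x,\mathbf v)$ near that point, with $\mathbf p=P(x)+\mathbf v$, in which

$$\mathcal J(\mathbf p)-\min\mathcal J\asymp\|\mathbf v\|^2+\|f(x)\|^2.\tag{5}$$

The constants in (5) depend on the circuit and on $x^\circ$, but not on $\theta$.

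*Proof:* See Appendix A. ∎

*Remark 1 (Gaussian noise):* Add independent $\mathcal N(0,\sigma^2)$ errors to all nominal ranges and anchor coordinates. The data then lie in $\mathcal B$ with probability at least $1-2(M+3n)e^{-\eta^2/(2\sigma^2)}$. Thus noise of order $1/\sqrt{\log M}$, with a small enough constant, leaves the conclusions intact with high probability.

## IV. Convergence Analysis

We recall Algorithm 1 of [1]. At the current point, put

$$\omega_{ij}=\frac{\varepsilon}{\max\{\varepsilon,|\ell_{ij}-d_{ij}|\}},\qquad\mathbf u_{ij}=\frac{\mathbf p_i-\mathbf p_j}{\ell_{ij}},$$

with $\mathbf u_{ij}=\mathbf 0$ if $\ell_{ij}=0$. For a parameter $\tau\ge0$, one iteration sets, for $i=1,\dots,N$ in turn,

$$\mathbf p_i^+=\frac{\tau\mathbf p_i+\sum_{j\in\mathcal N_i}\omega_{ij}(\hat{\mathbf p}_j+d_{ij}\mathbf u_{ij})}{\tau+\sum_{j\in\mathcal N_i}\omega_{ij}}.\tag{6}$$

Here $\mathcal N_i$ is the set of neighbors of $i$, and $\hat{\mathbf p}_j$ is the latest position of node $j$. We write $\mathbf p^{t+1}=T(\mathbf p^t)$, with the initial weights and directions computed from $\mathbf p^0$. The map $T$ is analytic wherever no link has zero length or residual $\pm\varepsilon$.

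Define $\mathbf g_i=\sum_{j\in\mathcal N_i}\omega_{ij}(\mathbf p_i-\mathbf p_j-d_{ij}\mathbf u_{ij})$. When no link has zero length, $\mathbf g=\nabla\mathcal J$. The next lemma is the usual majorization estimate.

**Lemma 3 (Descent):** Suppose that no sensor is isolated. For every $\tau\ge0$, on each bounded set,

$$\|T(\mathbf p)-\mathbf p\|\asymp\|\mathbf g\|,\qquad\mathcal J(T(\mathbf p))\le\mathcal J(\mathbf p)-c\|\mathbf g\|^2.$$

*Proof:* Let $\mathbf s=T(\mathbf p)-\mathbf p$. Let $D$ be the diagonal matrix of weighted degrees, and $E$ the strictly lower triangular part of the weighted adjacency matrix of the sensors. Then (6) reads $(\tau I+D-E)\mathbf s=-\mathbf g$. The weights are bounded above and away from zero, which gives the first claim.

Concavity of $z\mapsto j_\varepsilon(\sqrt z)$ and the Cauchy-Schwarz inequality give

$$\mathcal J(\mathbf p+\mathbf s)\le\mathcal J(\mathbf p)+\mathbf g^T\mathbf s+\tfrac12\mathbf s^T(D-E-E^T)\mathbf s=\mathcal J(\mathbf p)-\mathbf s^T(\tau I+D/2)\mathbf s.$$

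The second claim follows. ∎

We also use the Morse lemma with parameters [12, §11.1].

**Lemma 4 (Splitting):** Let $H(x,\mathbf v)$ be analytic near a critical point at the origin, with $\nabla^2_{\mathbf v}H(0,\mathbf 0)\succ0$. There are analytic coordinates $(x,\mathbf y)$ centered at the origin, with the same $x$, in which $H=\|\mathbf y\|^2+h(x)$. Here $h(x)$ is the minimum of $H(x,\cdot)$ over a fixed small ball.

**Theorem 2 (Exact sublinear rates):** Let $n\ge2$, and let $q\ge2$ be an integer. There is a network with three anchors and $O(\log q)$ sensors and links such that the following holds for every $\theta\in\mathcal B$ and $\tau\ge0$. The loss has a unique global minimizer $\mathbf p^*$, and for almost every $\mathbf p^0$ in a neighborhood of $\mathbf p^*$, as $t\to\infty$,

$$\|\mathbf p^t-\mathbf p^*\|\asymp t^{-1/(2q-2)},\qquad\mathcal J(\mathbf p^t)-\mathcal J(\mathbf p^*)\asymp t^{-q/(q-1)}.$$

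The neighborhood may depend on $q,\theta,\tau$, and the implied constants also on $\mathbf p^0$.

*Proof:* See Appendix B. ∎

Taking $q$ to be a power of two gives exponents at most $2^{-cM}$. The standard KŁ argument [13], combined with an effective Łojasiewicz inequality [14], shows that nothing substantially worse occurs.

**Proposition 1 (Rate for all data):** Suppose that every sensor is joined to an anchor by a path. Put $\nu=nN+(n+1)M$ and $R=3\cdot6^{\nu-1}$. For all data with $\mathbf d\ge0$, all $\tau\ge0$ and all $\mathbf p^0$, the iterates converge, and $\|\mathbf p^t-\mathbf p^\infty\|=O(t^{-1/(R-2)})$.

*Proof:* See Appendix D. ∎

For fixed $n$, the worst exponent is therefore $2^{-\Theta(M)}$, and discarding a null set of data does not improve this order.

Many first-order methods avoid strict saddles from almost every start [15]. For (1), noise does not make all saddles strict, and the remaining ones can attract.

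**Theorem 3 (An attracting saddle):** For each $n\ge2$ there is a network with three anchors, and a ball of data of radius $\eta$, such that the following holds for all data in the ball and all $\tau\ge0$. The loss has a critical point $\mathbf p^\circ$ that is not a local minimizer, and the iterates converge to $\mathbf p^\circ$ from a nonempty open set of starts.

*Proof:* See Appendix C. ∎

*Remark 2 (Scope):* The networks are not claimed to be unit-disk graphs, and nonadjacent sensors may share an estimated position. At the points considered, all links are saturated except the anchor links of side pins. Lemma 1 needs the three links of a triple to have equal thresholds, so the results do not cover link-dependent thresholds or smooth approximations of $j_\varepsilon$.

## V. Consequences for the Estimator

**Corollary 1 (Sets of minimizers):** Let $n\ge2$, and let $V\subset\mathbb R^k$ be a nonempty compact real algebraic set defined over $\mathbb Q$. There is a network with three anchors for which $\arg\min\mathcal J$ is homeomorphic to $V$ for every $\theta\in\mathcal B$.

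*Proof:* Define $V$ by nonconstant integer polynomials, and homogenize them with a new variable $s$. The resulting forms are computed from $(x,s)$ by a circuit without constants. Supply $s=\rho^m$ by repeated multiplication, using gates of value at most $\rho$. Then $\mathcal Z=\rho^mV$.

Every other gate is a polynomial in $(x,s)$ without constant term, so it tends to zero uniformly on $\mathcal Z$ as $m\to\infty$. For large $m$ we have $\mathcal Z\subset\mathcal D$, and Theorem 1 gives $\arg\min\mathcal J=P(\mathcal Z)$. ∎

For example, the minimizers can form a figure eight for a whole ball of data. By Sard's theorem, this is impossible for exact realizations.

**Corollary 2 (Uniqueness is hard):** Fix $n\ge2$. Given a network with three anchors and rational data, it is co-NP-hard to decide whether $\mathcal J$ has a unique global minimizer. This remains true for instances whose answer is unchanged by every perturbation of the data of sup norm at most $\eta/2$.

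*Proof:* Given positive integers $b_1,\dots,b_k$, PARTITION asks whether $\sum_i\pm b_i=0$ for some signs. Use the outputs $x_i^2-x_1^2$ for $i\ge2$, and $\sum_ib_ix_i$. Repeated doubling gives a circuit of polynomial size without constants, so $\mathcal D$ contains a neighborhood of $0$.

If there is no partition, then $\mathcal Z=\{0\}$. Otherwise $\mathcal Z$ contains a line through $0$. By Theorem 1, the minimizer is unique exactly in the first case, for every $\theta\in\mathcal B$. The entries of $\theta^\circ$ come from a fixed finite list, which we round once to rationals within $\eta/2$. ∎

## VI. Conclusions

Saturation makes the Huber estimator insensitive to the size of an outlier. It also makes geometric degeneracies insensitive to noise. On suitable networks, singular sets of minimizers, exponentially small rate exponents and attracting saddles persist on balls of data of fixed radius. A guarantee of linear convergence, or of convergence to a local minimizer, for the algorithm of [1] therefore needs more than generic data. It remains open whether these phenomena occur on complete graphs, and how frequent they are in random geometric networks.

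## Appendix A: Proof of Theorem 1

The links are partitioned into triples and anchor links of pins. Let $\mathcal J_0$ be the sum of the constants $c_0$ of Lemma 1 and the minimum pin costs of Lemma 2. Then $\mathcal J\ge\mathcal J_0$.

*Part 1.* For $x\in\mathcal Z\cap\mathcal D$, every pin of $P(x)$ is at its minimizer. Every triple is collinear in the prescribed order and satisfies (3). Hence $\mathcal J(P(x))=\mathcal J_0=\min\mathcal J$.

Conversely, let $\mathcal J(\mathbf p)=\mathcal J_0$. Then all pins are at their minimizers, and every middle node lies strictly between its ends. By induction every other fixed node is at its intended point, since it lies on two distinct lines through that point.

Each input node now lies strictly between $X(-4\rho)$ and $X(4\rho)$, so it equals $X(x_i)$ with $|x_i|<4\rho$. We proceed through the gates in order. Each new moving node lies on its rail and on a second, different line through two nodes already located. By (4), it is at its intended point. Its rail triple keeps its parameter in $(-4\rho,4\rho)$, so the induction continues. Thus $x\in\mathcal O$ and $\mathbf p=P(x)$. The test triples give $f(x)=0$.

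*Part 2.* At $P(x^\circ)$ no link has zero length or residual $\pm\varepsilon$, so $\mathcal J$ is analytic nearby. Project the $i$th input node orthogonally onto the intended line of $X$, and let $x_i$ be the parameter of the projection. Put $\mathbf v=\mathbf p-P(x)$. It ranges over the vectors whose input components are orthogonal to that line, and $(x,\mathbf v)$ is an analytic chart.

Let $\Delta=\mathcal J(\mathbf p)-\mathcal J_0$. By Lemmas 1 and 2, $\Delta$ is comparable to the sum of the squared displacements of the pins and the squared point-to-line distances of the triples. Each displacement or distance is $O(\|\mathbf v\|)$, except that for the $i$th test it is $O(\|\mathbf v\|+|f_i(x)|)$. This proves the upper bound in (5).

For the lower bound, we show in order of construction that every node is within $O(\sqrt\Delta)$ of its position in $P(x)$.

- For pins, this follows from Lemma 2.
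- Suppose a node forms a triple with two earlier nodes. It is within $O(\sqrt\Delta)$ of their line, and hence within $O(\sqrt\Delta)$ of the intended line. For an input node this suffices, by the definition of $x_i$.
- Every other node is within $O(\sqrt\Delta)$ of two distinct intended lines that meet at its intended position. It is therefore within $O(\sqrt\Delta)$ of that position.

Thus $\|\mathbf v\|=O(\sqrt\Delta)$. The distance from $X(f_i(x))$ to the line $R_+R_-$ is comparable to $|f_i(x)|$, so the tests give $\|f(x)\|=O(\sqrt\Delta)$.

All lengths, crossing angles and pin Hessians used here are continuous and nondegenerate on the compact set $\mathcal B$. The constants are therefore uniform in $\theta$. ∎

## Appendix B: Proof of Theorem 2

Use one input and the output $f(x)=x^q$, computed by $O(\log q)$ multiplications. By Theorem 1, $\mathbf p^*=P(0)$ is the unique global minimizer. Lemma 4 and (5) give $\mathcal J-\min\mathcal J=\|\mathbf y\|^2+h(x)$, with $h$ analytic and $h\asymp x^{2q}$. After an analytic change of $x$,

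$$\Delta:=\mathcal J-\min\mathcal J=x^{2q}+\|\mathbf y\|^2.$$

We work in these coordinates. Lemma 3 remains valid in them, with different constants.

*Step 1: linearization.* By Lemma 3, $T(x,\mathbf 0)=(x,\mathbf 0)+O(|x|^{2q-1})$. Therefore

$$DT(0)=\begin{pmatrix}1&\mathbf b^T\\ \mathbf 0&A\end{pmatrix}.$$

The descent inequality at $(0,\mathbf y)$, taken to second order, gives $\|A\mathbf y\|^2\le(1-c)\|\mathbf y\|^2$. Choose $\sigma_1,\sigma_2\in(0,1)$ with $\|A\|<\sigma_1<\sigma_2^{2q-1}$. Choose $\kappa>0$ with $\kappa\|\mathbf b\|<1-\sigma_2$.

Let $\Omega=\{\Delta<\Delta_0\}$ with $\Delta_0$ small. This set is convex and invariant under $T$. Every orbit in it tends to $0$, because Lemma 3 forces $\nabla\mathcal J\to0$.

For two points of $\Omega$, let $(\delta x,\delta\mathbf y)$ be their difference, and $(\delta x^+,\delta\mathbf y^+)$ the difference of their images. Since $DT$ is uniformly close to $DT(0)$ on $\Omega$,

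$$\|\delta\mathbf y\|\le\kappa|\delta x|\ \Longrightarrow\ |\delta x^+|\ge\sigma_2|\delta x|\ \text{ and }\ \|\delta\mathbf y^+\|\le\kappa|\delta x^+|,\tag{7}$$

$$\|\delta\mathbf y\|\ge\kappa|\delta x|\ \Longrightarrow\ \|\delta\mathbf y^+\|\le\sigma_1\|\delta\mathbf y\|.\tag{8}$$

*Step 2: the exceptional starts.* Call a start *fast* if $\|\mathbf y_t\|\ge\kappa|x_t|$ for all $t$. Comparing it with the fixed point $0$ in (8) shows that its orbit is $O(\sigma_1^t)$. Two distinct fast starts cannot have the same $\mathbf y$, since (7) would keep their orbits at least $c\sigma_2^t$ apart. The fast starts form a relatively closed subset of $\Omega$, so they have measure zero by Fubini's theorem.

*Step 3: all other starts.* At some time $\|\mathbf y_t\|<\kappa|x_t|$. From then on, (7) gives $|x_{t+1}|\ge\sigma_2|x_t|>0$. Applying (8) to $(x_t,\mathbf y_t)$ and $(x_t,\mathbf 0)$ gives

$$\|\mathbf y_{t+1}\|\le\sigma_1\|\mathbf y_t\|+C|x_t|^{2q-1}.$$

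Hence $r_t=\|\mathbf y_t\|/|x_t|^{2q-1}$ satisfies $r_{t+1}\le(\sigma_1r_t+C)/\sigma_2^{2q-1}$, and is bounded. It follows that $\Delta_t\asymp x_t^{2q}$ and $\|\nabla\mathcal J(\mathbf p^t)\|\asymp|x_t|^{2q-1}$.

Lemma 3 bounds $\Delta_t-\Delta_{t+1}$ below by $c\|\nabla\mathcal J\|^2$. The step bound and Taylor's formula bound it above by $C\|\nabla\mathcal J\|^2$. Thus $\Delta_t-\Delta_{t+1}\asymp\Delta_t^{2-1/q}$, which gives

$$\Delta_{t+1}^{-(1-1/q)}-\Delta_t^{-(1-1/q)}\asymp1.$$

Summing yields $\Delta_t\asymp t^{-q/(q-1)}$, and so $\|\mathbf p^t-\mathbf p^*\|\asymp|x_t|\asymp t^{-1/(2q-2)}$. ∎

## Appendix C: Proof of Theorem 3

*Step 1: the network.* Take the circuit with outputs $f=(x_1^3,x_1x_2)$ and one further gate $x_2^2$. Add to its network two fresh fixed nodes at $R_\pm$. The proof of Theorem 1 applies unchanged.

Let $S$ consist of these two nodes, the two input nodes and the node of $x_2^2$. No link joins two members of $S$, or a member of $S$ to an anchor. Glue $K$ copies of the network along $S$ and the anchors, and let $\mathcal J^+$ be the resulting loss. The copies may have different perturbed ranges, but they share the coordinate $x$ and the intended positions of $S$. Summing (5) near $\mathbf p^\circ=P(0)$ gives

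$$\mathcal J^+-\min\mathcal J^+\ge c\big(\|\mathbf v\|^2+(K-1)\|\mathbf v_S\|^2+\|f\|^2\big),$$

with $c$ independent of $K$ and of the data.

Now join the node of $x_2^2$ and the two nodes at $R_\pm$ by a test triple with *reversed* nominal ranges: $\Lambda+\lambda/2$ on the short links and $\lambda/2$ on the long link. Near $\mathbf p^\circ$ all three saturations are reversed, so this triple costs a constant minus $\varepsilon\Xi$. By Lemma 1,

$$\varepsilon\Xi\le C(x_2^4+\|\mathbf v_S\|^2),\qquad\varepsilon\Xi\ge cx_2^4\ \text{ when }\mathbf v=\mathbf 0,$$

again uniformly. Fix $K$ large enough to absorb the term $C\|\mathbf v_S\|^2$.

The point $\mathbf p^\circ$ minimizes both $\mathcal J^+$ and $\Xi$, so it is critical for the total loss $\mathcal J$. The Hessian in $\mathbf v$ is positive definite there. Lemma 4 gives $\Delta:=\mathcal J-\mathcal J(\mathbf p^\circ)=\|\mathbf y\|^2+h(x)$, where

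$$c\|f\|^2-Cx_2^4\le h(x)\le C\|f\|^2-cx_2^4.\tag{9}$$

Since $h(0,x_2)<0$ for small $x_2\ne0$, the point $\mathbf p^\circ$ is not a local minimizer.

*Step 2: a valley.* Substitute $x_1=s>0$ and $x_2=s^2z$. Then $\|f\|^2=s^6(1+z^2)$ and $x_2^4=s^8z^4$. By (9) and analyticity, for bounded $z$ and small $s$,

$$h=s^6\big(\gamma(z)+s\chi(s,z)\big),$$

with $\chi$ analytic and $\gamma$ a polynomial satisfying $\gamma\asymp1+z^2$ on $\mathbb R$. Hence $\gamma(z)=\beta+\alpha(z-z_0)^2$ with $\alpha,\beta>0$. Differentiating gives

$$\partial_2h=s^4\big(\gamma'(z)+O(s)\big),\qquad x_1\partial_1h+2x_2\partial_2h=s^6\big(6\gamma(z)+O(s)\big).\tag{10}$$

Put $\Phi=\Delta/s^6=\|\mathbf y\|^2/s^6+\gamma(z)+s\chi$. For small $s_0$, define

$$U=\{0<s<s_0,\ \alpha(z-z_0)^2<9\beta\},\qquad W=U\cap\{\Phi<3\beta,\ \Delta<\tfrac\beta2(s_0/2)^6\}.$$

The set $W$ is open and nonempty. We may assume $|s\chi|\le\beta/2$ on $U$, so that $\Phi\ge\beta/2$ there. On $W$ we then have $s<s_0/2$, $\alpha(z-z_0)^2<5\beta/2$ and $\|\mathbf y\|=O(s^3)$. By (10), $\|\nabla\mathcal J\|=O(s^3)$ on $W$.

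*Step 3: invariance.* From a point of $W$, Lemma 3 gives $s^+=s(1+O(s^2))$ and $z^+=z+O(s)$. So the image lies in $U$ if $s_0$ is small. Since $\Delta$ does not increase, it remains to show $\Phi^+<3\beta$.

Case 1: $\Phi\le2\beta$. Then $\Phi^+\le2\beta(1+O(s^2))<3\beta$.

Case 2: $\Phi>2\beta$. Then $\|\mathbf y\|^2/s^6+\alpha(z-z_0)^2\ge\beta/2$, so (10) gives $\|\nabla\mathcal J\|\ge cs^4$. By Lemma 3,

$$\Delta^+\le\Phi s^6-cs^4\|\nabla\mathcal J\|,\qquad|(s^+)^6-s^6|\le Cs^5\|\nabla\mathcal J\|.$$

For small $s_0$ this gives $\Delta^+\le\Phi\,(s^+)^6$, that is, $\Phi^+\le\Phi$.

Thus $W$ is invariant. Since $\Delta>0$ on $W$, Lemma 3 gives $\nabla\mathcal J\to0$ along every orbit in $W$. The second identity in (10) gives $\|\nabla\mathcal J\|\ge cs^5$ on $W$. Hence $s\to0$, and the orbit converges to $\mathbf p^\circ$. ∎

## Appendix D: Proof of Proposition 1

We use [14, Theorem 4.2]: if $G$ is a polynomial of degree $3$ in $\nu$ variables with a critical point $\zeta$, then $\|\nabla G\|\ge c|G-G(\zeta)|^{1-1/R}$ near $\zeta$, where $R=3\cdot6^{\nu-1}$.

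The loss is coercive, so the iterates are bounded. By Lemma 3, $\mathbf g^t\to\mathbf 0$, and $\mathcal J(\mathbf p^t)$ decreases to a limit $\mathcal J_\infty$. Put $\Delta_t=\mathcal J(\mathbf p^t)-\mathcal J_\infty$.

For each iterate and each link $e=(i,j)$, write $\mathbf z_e=\mathbf p_i-\mathbf p_j$. Define

$$\varphi_e=\begin{cases}\tfrac12\|\mathbf z_e\|^2-d_e\mathbf u_e^T\mathbf z_e+\tfrac12d_e^2,&|\ell_e^t-d_e|\le\varepsilon,\\ \pm\varepsilon(\mathbf u_e^T\mathbf z_e-d_e)-\tfrac12\varepsilon^2,&\pm(\ell_e^t-d_e)>\varepsilon,\end{cases}$$

$$G(\mathbf p,\mathbf u,\boldsymbol\mu)=\sum_e\Big(\varphi_e+\tfrac12\mu_e\big(\|\mathbf u_e\|^2-\|\mathbf u_e^t\|^2\big)\Big).$$

Since $\|\mathbf u_e^t\|\in\{0,1\}$, only finitely many cubics $G$ occur. Set $\mu_e^t=d_e\ell_e^t$ in the first case and $\mu_e^t=\mp\varepsilon\ell_e^t$ in the second. At the bounded points $\zeta_t=(\mathbf p^t,\mathbf u^t,\boldsymbol\mu^t)$, we have $G=\mathcal J(\mathbf p^t)$ and $\nabla G=(\mathbf g^t,\mathbf 0,\mathbf 0)$.

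Every subsequence has a further subsequence on which $G$ is fixed and $\zeta_t$ converges. Its limit is a critical point of $G$ with value $\mathcal J_\infty$. The cited inequality therefore gives $\|\mathbf g^t\|\ge c\Delta_t^{1-1/R}$ for all large $t$.

If some $\Delta_t$ vanishes, the sequence is constant from then on. Otherwise Lemma 3 gives $\Delta_{t+1}\le\Delta_t-c\Delta_t^{2-2/R}$, so $\Delta_t=O(t^{-R/(R-2)})$. By concavity,

$$\Delta_t^{1/R}-\Delta_{t+1}^{1/R}\ge\frac{\Delta_t-\Delta_{t+1}}{R\,\Delta_t^{1-1/R}}\ge c\|\mathbf p^{t+1}-\mathbf p^t\|.$$

Summing proves convergence, and gives $\|\mathbf p^t-\mathbf p^\infty\|\le C\Delta_t^{1/R}=O(t^{-1/(R-2)})$. ∎
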